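# Monotonicity of kernel-based measures of association using ANOVA: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based sensitivity indices are obtained by applying a discrepancy measure to the ANOVA functionals (AFs) of a model. The main theorem of Lamboni (2023) asserts that, for convex or concave kernels, the first-order and total discrepancies both increase with the set of inputs. The assertion about total discrepancies is false, so the theorem cannot be proved as stated. From one comparison lemma, we derive i) the first-order assertion at full strength, ii) the total assertion for kernels of degree at most two in each argument, and iii) a sharp substitute for the remaining kernels. The restriction in ii) is necessary. On an open domain, every other continuous kernel gives a total index larger than one for some bounded model with two independent inputs.

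## 1. Introduction

In global sensitivity analysis, a group of inputs is expected to be at least as important as any of its subgroups. Sobol' indices have this property ([2]), and so do indices based on the maximum mean discrepancy or on the Hilbert–Schmidt independence criterion with suitable kernels ([3, 4]). The role of convexity in such results is studied in [5, 6].

For a model $Y=f(X)$, Lamboni [1] measures the importance of the inputs $X_u$ by applying a kernel discrepancy $\mathcal D_k$ to their first-order AF $G_u^{fo}$ and their total AF $G_u^{tot}$. Theorem 1 of [1] asserts that, for the convex or concave kernels of Lemma 4 there and for $w\subseteq u$,

$$\mathcal D_k(G_w^{fo})\le \mathcal D_k(G_u^{fo}),\tag{1}$$

$$\mathcal D_k(G_w^{tot})\le \mathcal D_k(G_u^{tot}).\tag{2}$$

**Inequality (2) is false under those hypotheses.** For $k(r,r')=|r||r'|$ and a product of two independent binary inputs, it reads $9/64\le 4/64$ (Section 6.1). We therefore cannot prove the full statement. Our aim is to give a short proof of what is true, and to determine the kernels for which (2) holds. We know of no earlier correction. All references to [1] concern the arXiv text of November 2023, and its results on estimation are not considered here.

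The use of Jensen's inequality for (1) is due to [1], and replacing independent arguments one at a time is standard for convex orders ([12]). Our proof is shorter because it treats the three classes of kernels together. It also needs neither the representation lemma for dependent inputs that [1] imports, nor any Hilbert-space argument.

The negative results have classical relatives. Conditional centering is in general not a contraction of $L^p$ for $p\ne2$ ([7, 8, 9]), and our first example is the usual Bernoulli example for $L^1$ ([9], Section 1) multiplied by a random sign. Our Theorem 2 is a kernel analogue of the characterizations of losses minimized by the mean ([10, 11]). None of these results is used in the proofs.

Section 2 recalls the AFs, and Section 3 gives the comparison lemma. Section 4 contains the corrected theorem and its converse. Section 5 draws the consequences for the usual indices, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

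## General notations

For $X=(X_1,\dots,X_d)$ and $u\subseteq\{1,\dots,d\}$, the vectors $X_u$ and $X_{\sim u}$ collect the inputs with indices inside and outside $u$. An independent copy of a random vector $G$ is written $G'$. A *random sign* is uniform on $\{-1,1\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2. Properties of ANOVA functionals

We work with the dependency models of [1].

**(A1)** The output $Y=f(X)\in\mathbb R^n$ is integrable. For each $u$, we have $X_{\sim u}=r_u(X_u,Z^u)$ for a function $r_u$ and a random vector $Z^u$ independent of $X_u$.

For independent inputs, $Z^u=X_{\sim u}$. For $u=\{1,\dots,d\}$, the vector $Z^u$ is empty. The AFs are the zero-mean vectors

$$G_u^{fo}:=\mathbb E[Y\mid X_u]-\mathbb E[Y],\qquad G_u^{tot}:=Y-\mathbb E[Y\mid Z^u].$$

For $w\subseteq u$, the tower property and the independence in (A1) give, respectively,

$$G_w^{fo}=\mathbb E[G_u^{fo}\mid X_w],\qquad G_u^{fo}=\mathbb E[G_u^{tot}\mid X_u].\tag{3}$$

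Total AFs depend on the choice of dependency models. To compare two of them, we take the models to be nested.

**(N)** $Z^u$ is a measurable function of $Z^w$.

This is automatic for independent inputs. It is also the setting of the proof in [1, Appendix E], where $Z^u$ is a subvector of $Z^w$, and it cannot be dropped (Section 6.3). Under (N), the tower property gives

$$G_w^{tot}=G_u^{tot}-\mathbb E[G_u^{tot}\mid Z^w].\tag{4}$$

Thus, the smaller first-order AF is a conditional expectation of the larger one, whereas the smaller total AF is a residual.

## 3. Kernels and comparison of discrepancies

Let $\mathcal X\subseteq\mathbb R^n$ be a convex Borel set containing $0$. A *kernel* is a Borel, symmetric and positive semi-definite function $k:\mathcal X\times\mathcal X\to\mathbb R$.

**Definition 1.** An integrable, zero-mean random vector $G$ is *admissible* if it takes its values in $\mathcal X$ and $\mathbb E\sqrt{k(G,G)}<\infty$. Its discrepancy ([1]) is

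$$\mathcal D_k(G):=\big|\mathbb E[k(G,G')]-k(0,0)\big|.$$

The first-order and total indices $S_u$ and $S_{T_u}$ are $\mathcal D_k(G_u^{fo})$ and $\mathcal D_k(G_u^{tot})$ divided by $\mathcal D_k(Y-\mathbb E[Y])$. Raising them to a power $q>0$, as in [1], changes no comparison. We use two more assumptions.

**(A2)** The AFs under consideration are admissible.

**(C)** There is $s\in\{-1,1\}$ such that $\phi_y:=s\,k(\cdot,y)$ is convex on $\mathcal X$ for every $y\in\mathcal X$.

Condition (C) covers all three cases of [1, Lemma 4]. In its case (i), the centered kernel is $\bar k=k-c$, which is convex in each argument. Its cases (ii) and (iii) correspond to $s=1$ and $s=-1$. That lemma also requires $k$ to belong to a class $\mathcal K_E$ of kernels for which only the null AF has zero discrepancy. Our positive results do not need this requirement, and the kernels in Section 6 satisfy it.

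**Lemma 1.** *Assume (C), and let $U,V$ be admissible. If*

$$\mathbb E[\phi_y(U)]\le\mathbb E[\phi_y(V)]\qquad\text{for all }y\in\mathcal X,\tag{5}$$

*then $\mathcal D_k(U)\le\mathcal D_k(V)$. Condition (5) holds whenever $U$ is a conditional expectation of $V$.*

*Proof.* See Appendix A. □

## 4. Monotonicity of the measures of association

### 4.1. The corrected theorem

**Definition 2.** A kernel is *of degree two* if every $k(\cdot,y)$ coincides on $\mathcal X$ with a polynomial of degree at most two.

**Theorem 1.** *Let $w\subseteq u$, and assume (A1), (A2) and (C).*

*(i) We have $\mathcal D_k(G_w^{fo})\le\mathcal D_k(G_u^{fo})\le\mathcal D_k(G_u^{tot})$.*

*(ii) If (N) holds and $k$ is of degree two, then $\mathcal D_k(G_w^{tot})\le\mathcal D_k(G_u^{tot})$.*

*(iii) Let $\varepsilon$ be an independent random sign. If (N) holds and $2\varepsilon G_u^{tot}$ is admissible, then*

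$$\mathcal D_k(G_w^{tot})\le\mathcal D_k(2\varepsilon G_u^{tot}).$$

*Proof.* See Appendix B. □

Point (i) contains (1) for every input distribution and every kernel allowed in [1, Theorem 1]. Its second inequality is the ANOVA compatibility proved separately in [1, Lemma 4]. In Point (iii), the factor $2$ cannot be lowered (Section 6.1).

### 4.2. Necessity of the restriction on the kernel

The next result does not assume convexity.

**Theorem 2.** *Let $\mathcal X$ be open, and let $k$ be a continuous kernel that is not of degree two. Then there is a bounded model with two independent uniform inputs, whose AFs all lie in a compact subset of $\mathcal X$, such that*

$$\mathcal D_k(G_{\{1\}}^{tot})>\mathcal D_k(G_{\{1,2\}}^{tot})>0.$$

*In particular, $S_{T_{\{1\}}}>1$.*

*Proof.* See Appendix C. □

**Corollary 1.** *Let $\mathcal X$ be open and assume (C). Inequality (2) holds for all models and all $w\subseteq u$ satisfying (A1), (A2) and (N) if and only if $k$ is of degree two.*

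*Proof.* See Appendix D. □

## 5. Links with other importance measures

### 5.1. Variance-based indices

The kernels $\|r\|^2\|r'\|^2$ and $\langle r,r'\rangle^2$ give Sobol' indices and their multivariate versions ([1], Section 6.1). They satisfy (C) and are of degree two. Both (1) and (2) are therefore valid for them.

### 5.2. Characteristic kernels

For a kernel of degree two, the mean element $y\mapsto\mathbb E[k(G,y)]$ depends only on the first two moments of $G$. Such a kernel is not characteristic on an open set. By Theorem 2, no continuous characteristic kernel on an open $\mathcal X$ satisfies (2) for all models.

Theorem 2 applies in particular to the Gaussian, Laplacian and exponential kernels, whatever their scale parameters. The bound $S_{T_u}\le1$ asserted in [1, Corollary 1(i)] fails for each of them.

**Remark 1.** One may instead define a total index by complementation, as in [3], namely $1-S_{\sim u}$. By Theorem 1(i), this quantity lies in $[0,1]$ and increases with $u$ under (C). However, it may vanish for an active input, as it does for $X_1$ in Section 6.1.

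## 6. Analytical examples

### 6.1. A convex kernel

Take $k(r,r')=|r||r'|$ on $\mathbb R$, which is one of the importance-measure kernels listed in [1]. It is convex in each argument and satisfies $k(r,0)=0$. Moreover, $\mathcal D_k(G)=(\mathbb E|G|)^2$ vanishes only for $G=0$.

Let $X_1$ be Bernoulli with parameter $p\in(0,1)$, let $X_2$ be an independent random sign, and set $Y=X_1X_2$. All the hypotheses of [1, Theorem 1] hold, and the AFs are as follows.

| $u$ | $G_u^{fo}$ | $\mathcal D_k(G_u^{fo})$ | $G_u^{tot}$ | $\mathcal D_k(G_u^{tot})$ |
|---|---|---|---|---|
| $\{1\}$ | $0$ | $0$ | $(X_1-p)X_2$ | $4p^2(1-p)^2$ |
| $\{2\}$ | $pX_2$ | $p^2$ | $X_1X_2$ | $p^2$ |
| $\{1,2\}$ | $X_1X_2$ | $p^2$ | $X_1X_2$ | $p^2$ |

Hence, (2) fails for every $p<1/2$. For $p=1/4$, its two sides are $9/64$ and $4/64$.

Since $\mathcal D_k(c\,\varepsilon G_{\{1,2\}}^{tot})=c^2p^2$, a factor $c>0$ in Theorem 1(iii) must satisfy $c\ge2(1-p)$. Letting $p\to0$ shows that $2$ is optimal.

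**Remark 2.** The argument for (2) in [1, Appendix E] presents $G_w^{tot}$ as a conditional expectation of $G_u^{tot}$. The conditioning used there sets an independent copy of some variables equal to the originals. This changes their joint law, so the tower property does not apply. No such representation exists in general, since it would give $\mathbb E|G_w^{tot}|\le\mathbb E|G_u^{tot}|$, contrary to the table.

### 6.2. A concave kernel

For $k(r,r')=e^{-\alpha\|r-r'\|^2}$ and $z=r-r'$, the Hessian in $r$ is $2\alpha\,k(r,r')\,(2\alpha zz^{T}-I)$. Thus, $k$ is concave in each argument on the open ball $\mathcal X$ of center $0$ and radius $(8\alpha)^{-1/2}$. Also, $k(0,0)=1$, and $\mathcal D_k(G)=0$ forces $G=G'$ almost surely, hence $G=0$.

Theorem 2 on this ball shows that (2) also fails in the concave case of [1].

### 6.3. Dependency models that are not nested

Let $X_1$ be a random sign and let $X_2,N$ be standard Gaussian, all three independent. Set

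$$X_3=(X_1X_2+N)/\sqrt2,\qquad Y=\sqrt2X_3-X_1X_2=N.$$

With $Z^{\{1,2\}}=N$, we get $G_{\{1,2\}}^{tot}=0$.

Now put $M=(X_2-X_1N)/\sqrt2$. Given $X_1$, the pair $(X_3,M)$ is standard Gaussian, and $X_2=(X_1X_3+M)/\sqrt2$. So $Z^{\{1\}}=(X_3,M)$ satisfies (A1). Since $Y=(X_3-X_1M)/\sqrt2$, we get $G_{\{1\}}^{tot}=-X_1M/\sqrt2\neq0$. Without (N), inequality (2) thus fails even for $k(r,r')=(rr')^2$.

## 7. Conclusion

The first-order half of [1, Theorem 1] follows from the tower property and Jensen's inequality. The total half concerns a residual of conditioning. For convex or concave kernels on an open domain, it holds for all nested models exactly when the kernel is of degree two. For the other kernels, a total index may exceed one, and Theorem 1(iii) gives a sharp replacement for monotonicity.

## Appendix A. Proof of Lemma 1

Jensen's inequality holds for Borel convex functions on convex Borel subsets of $\mathbb R^n$ ([13], Section 10.2). Applied to the conditional law of $V$, it gives the last assertion of the lemma.

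Now assume (5). Only the laws of $U$ and $V$ matter, so take $U,U',V,V'$ independent. The bound $|k(r,r')|\le\sqrt{k(r,r)k(r',r')}$ justifies Fubini's theorem. Using (5) at $y=U'$, and then at $y=V$ together with the symmetry of $k$, we get

$$s\,\mathbb E[k(U,U')]\le s\,\mathbb E[k(V,U')]\le s\,\mathbb E[k(V,V')].$$

The pair $(0,U)$ also satisfies (5), because $0=\mathbb E[U]$. Therefore,

$$0\le s\big(\mathbb E[k(U,U')]-k(0,0)\big)\le s\big(\mathbb E[k(V,V')]-k(0,0)\big).$$

Being non-negative, the last two quantities are $\mathcal D_k(U)$ and $\mathcal D_k(V)$. □

## Appendix B. Proof of Theorem 1

Point (i) is Lemma 1 applied to the two identities in (3).

For the other points, write $G=G_u^{tot}$, so that $G_w^{tot}=G-\mathbb E[G\mid Z^w]$ by (4). It suffices to check (5).

For Point (ii), a polynomial of degree at most two that is convex on $\mathcal X$ has a non-negative quadratic part on the linear span of $\mathcal X$. Hence, $\phi_y(r)=\|Lr\|^2+b^Tr+c$ on $\mathcal X$, for some matrix $L$, vector $b$ and constant $c$. As $\phi_y(G)$ and $G$ are integrable, $LG$ is square integrable. Both AFs have mean zero, so Pythagoras' identity gives

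$$\mathbb E[\phi_y(G)]-\mathbb E[\phi_y(G_w^{tot})]=\mathbb E\big\|\mathbb E[LG\mid Z^w]\big\|^2\ge0.$$

For Point (iii), $G_w^{tot}$ is the midpoint of $2G$ and $\mathbb E[-2G\mid Z^w]$. Convexity and Jensen's inequality give

$$\mathbb E[\phi_y(G_w^{tot})]\le\tfrac12\mathbb E[\phi_y(2G)]+\tfrac12\mathbb E[\phi_y(-2G)]=\mathbb E[\phi_y(2\varepsilon G)].\qquad\square$$

## Appendix C. Proof of Theorem 2

Adding a function of $X_2$ to a model leaves $G_{\{1\}}^{tot}$ unchanged. We construct a model for which such an addition lowers the discrepancy of the output.

For $a,b\in C_c^\infty(\mathcal X)$, put

$$B(a,b):=\iint k(x,x')\,a(x)\,b(x')\,dx\,dx'.$$

**First, we choose a perturbation.** A continuous function on a connected open set whose third distributional derivatives all vanish is a polynomial of degree at most two. Since $k$ is not of degree two, there are $y\in\mathcal X$, $\chi\in C_c^\infty(\mathcal X)$ and indices $i,j,l$ such that

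$$\psi:=\partial_i\partial_j\chi,\qquad\eta:=\partial_l\psi\qquad\text{satisfy}\qquad\int k(x,y)\eta(x)\,dx\ne0.$$

The Cauchy–Schwarz inequality for $k$ bounds the square of this integral by $k(y,y)B(\eta,\eta)$. Hence, $B(\eta,\eta)>0$. Integration by parts shows that $\psi$ and $\eta$ have zero integral and zero first moments.

**Second, we choose two densities.** Let $\rho\in C_c^\infty(\mathcal X)$ be a zero-mean probability density that is positive on the support of $\chi$. To obtain one, start from a density $\rho_0\in C_c^\infty(\mathcal X)$ that is positive there, with mean $m$. For small $\delta>0$, take a density $\rho_1\in C_c^\infty(\mathcal X)$ with mean $-\delta m$, and set $\rho=(\delta\rho_0+\rho_1)/(1+\delta)$.

Define

$$p:=\rho+t\eta,\qquad a_{\pm}:=p\pm t\psi.$$

For all small $t>0$, both $a_+$ and $a_-$ are zero-mean probability densities. Moreover, $B(p,p)-k(0,0)$ and $B(p,\eta)$ are polynomials in $t$ with leading coefficient $B(\eta,\eta)>0$. We can therefore fix such a $t$ with

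$$B(p,p)\ne k(0,0),\qquad B(p,\eta)\ne0.\tag{6}$$

**Third, we build the model.** Let $X_1$ and $X_2$ be independent and uniform on $[0,1)$ and $[-1,1)$, respectively. Let $J$ be the sign of $X_2$, and let $T$ be the fractional part of $X_1+X_2$. Choose bounded Borel maps $A_\pm:[0,1)\to\mathbb R^n$ that send the uniform law to the laws with densities $a_\pm$. With $e_l$ the $l$-th coordinate vector and $h\in\mathbb R$, set

$$Y_h:=A_J(T)+hJe_l.$$

Given $X_2$, the variable $T$ is uniform, so $\mathbb E[Y_h\mid X_2]=hJe_l$. Given $X_1$, the variable $J$ is a random sign and $T$ is uniform and independent of $J$, so $\mathbb E[Y_h\mid X_1]=0$. The AFs of the model $Y_h$ are thus

$$G_{\{1\}}^{fo}=0,\qquad G_{\{2\}}^{fo}=hJe_l,\qquad G_{\{1\}}^{tot}=Y_0,\qquad G_{\{2\}}^{tot}=G_{\{1,2\}}^{fo}=G_{\{1,2\}}^{tot}=Y_h.$$

For small $|h|$, they all lie in a fixed compact subset of $\mathcal X$.

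**Finally, we differentiate.** The density of $Y_h$ is

$$p_h(x)=\tfrac12\big[a_+(x-he_l)+a_-(x+he_l)\big].$$

We have $p_0=p$ and $\partial_hp_h|_{h=0}=-t\eta$. Since $k$ is bounded on compact sets, we may differentiate under the integral sign:

$$\frac{d}{dh}B(p_h,p_h)\Big|_{h=0}=-2t\,B(p,\eta).$$

By (6), the function $h\mapsto\mathcal D_k(Y_h)=|B(p_h,p_h)-k(0,0)|$ is positive at $0$ and has a non-zero derivative there. A small $h$ of suitable sign then gives $0<\mathcal D_k(Y_h)<\mathcal D_k(Y_0)$, which is the claim. □

## Appendix D. Proof of Corollary 1

Sufficiency is Theorem 1(ii). Necessity follows from Theorem 2 once $k$ is known to be continuous.

A finite convex function on an open convex set is continuous ([14], Theorem 10.1). By (C) and symmetry, $sk$ is therefore continuous in each argument. A real function on $\mathcal X\times\mathcal X$ that is convex in its first argument and continuous in its second is jointly continuous ([14], Theorem 10.7). Hence, $k$ is continuous. □
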